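\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\calE}{{\cal E}}
\newcommand{\calS}{{\cal S}}
\newcommand{\calX}{{\cal X}}
\newcommand{\calY}{{\cal Y}}
\newcommand{\dm}{d_{\max}}

\begin{document}
\title{Converses to the Expurgated Bound for General Alphabets\\
and the Role of the Chernoff Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berlekamp's theorem states that the expurgated bound is tight at zero rate for
discrete memoryless channels. We prove it for memoryless channels with
arbitrary alphabets, without compactness, continuity or symmetry assumptions.
Under an average cost constraint it remains true, with time--sharing allowed,
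provided that the budget exceeds the least cost and the cutoff rate grows
sublinearly in the budget. Under the same conditions, and when the zero--rate
exponent is finite, we also bound the reliability function at positive rates
by a distortion--rate function. The growth condition cannot be dropped: with
linear growth, the zero--rate reliability can exceed the expurgated bound by a
factor arbitrarily close to two, though never by more. Finally, for
unconstrained finite--input channels with no zero--error capacity, we show that
the best exponent of $M$ codewords exceeds the zero--rate expurgated bound by
$O(\ln\ln M/\ln M)$, and we give a five--input channel where the excess has
exact order $1/\ln M$. In both examples the gain comes from the Chernoff
parameter.
\end{abstract}

\section{Introduction}

At low coding rates, the standard lower bound on the reliability function of a
memoryless channel is the expurgated exponent of Gallager \cite{Gallager65}, or
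its fixed composition version due to Csisz\'ar, K\"orner and Marton
\cite{CKM77}. Its curved part is a distortion--rate function with respect to
the Bhattacharyya distance \cite{Omura74}. For a discrete memoryless channel
(DMC), Berlekamp \cite{Berlekamp64}, \cite{SGB67} proved that this bound
becomes exact as the rate tends to zero.

Merhav \cite{Merhav13} rederived the expurgated bound by a
statistical--mechanical method which applies to continuous alphabets with input
constraints (see also \cite{SPMMG14}). He also proposed to replace the
Bhattacharyya distance by the Chernoff distance and to optimize its parameter.
His results are achievability results, and they raise two questions. Is the
bound still tight at zero rate in this generality? And how much can the
Chernoff parameter contribute, if we allow arbitrary codes?

The two questions are closely related. Plotkin's averaging argument finds, in
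any large code, two words whose Bhattacharyya distance is essentially at most
the expurgated exponent. Their error probability, however, is governed by the
Chernoff distance, which may be twice as large. The known proofs of
Berlekamp's theorem overcome this by finding words whose joint type is nearly
symmetric, and their estimates depend on the size of the input alphabet. A cost
constraint creates a second difficulty, since a codeword may spend its budget
on a few positions, to which no law of large numbers applies.

In this paper we overcome both difficulties. Our main result (Theorem 1) is that
the expurgated bound is tight at zero rate for every unconstrained memoryless
channel. With a cost constraint whose budget exceeds the least cost, the
time--shared bound is tight whenever the cutoff rate is sublinear in the budget.
This covers, in particular, every channel whose capacity grows logarithmically
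with the power. For such channels, if the zero--rate exponent is finite, we
also obtain a distortion--rate upper bound at all positive rates (Theorem 2).
If the cutoff rate grows linearly, the zero--rate theorem can fail, by a factor
of at most two, and this factor is the best possible (Theorem 3).

The method also gives new information about DMCs. Let $E_M$ be the best
exponent attainable with $M$ codewords, on a channel with no zero--error
capacity. The argument in \cite{SGB67} shows that $E_M$ approaches its limit
with an error $O((\ln\ln M)^{-1/2})$, while for pairwise reversible channels
the error is $O(1/M)$. We show that the worst case is $1/\ln M$, up to a factor
$\ln\ln M$ (Theorem 4).

In place of joint types, we use the fact that at a complex Chernoff parameter
$\frac12+i\omega$, the Chernoff integral is an inner product of unit vectors.
This places the asymmetry of a pair of codewords in a Hilbert space, where a
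positive definiteness argument finds a nearly symmetric pair, whatever the
dimension.

Section 2 sets up the model and reviews earlier converses. Section 3 contains
some elementary observations and the statements of the theorems. Section 4
treats bounded distances, and Section 5 treats general cost constraints.
Section 6 offers a physical interpretation.

\section{Background}

A memoryless channel assigns to each letter $x$ of an arbitrary set $\calX$ a
probability measure on a measurable space $\calY$. Only finitely many letters
occur in any one code, so we may write these measures as densities $p(y|x)$
with respect to a common measure, denoted $dy$. Input distributions
$Q=\{q(x)\}$ always have finite support. The Chernoff and Bhattacharyya
distances are
\begin{equation}
d_s(x,x')=-\ln\int p^{1-s}(y|x)p^s(y|x')dy\quad(0<s<1),\qquad d_B=d_{1/2},
\end{equation}
and we put $z=e^{-d_B}$. Distances between sequences are sums over positions.

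A cost function $c:\calX\to[0,\infty)$ and a budget $\Gamma>\inf_xc(x)$ are
given, and each codeword $\bx_m\in\calX^n$ must satisfy
$\sum_tc(x_{m,t})\le n\Gamma$. A peak constraint can be built into $\calX$, and
the unconstrained case is $c\equiv0$. Let $P_e^*(n,M)$ be the infimum of the
average error probability over codes with $M$ words, and define
\begin{equation}
E(R)=\limsup_{n\to\infty}\frac{-\ln P_e^*(n,\lceil e^{nR}\rceil)}{n},\qquad
E_M=\limsup_{n\to\infty}\frac{-\ln P_e^*(n,M)}{n}.
\end{equation}
We write $E(0^+)$ for the limit of $E(R)$ as $R\downarrow0$.

The zero--rate expurgated exponent, with time--sharing, is
\begin{equation}
\label{Eex}
\calE(\Gamma)=\sup\sum_u\lambda_u\sum_{x,x'}q_u(x)q_u(x')d_B(x,x'),
\end{equation}
where the supremum is over finite mixtures $\{\lambda_u,Q_u\}$ with
$\sum_u\lambda_u\sum_xq_u(x)c(x)\le\Gamma$. Replacing $d_B$ by $d_s$ cannot
increase (\ref{Eex}), because the double sum is concave in $s$ and symmetric
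about $s=\frac12$. The inequality
\begin{equation}
\label{ach}
E(0^+)\ge\calE(\Gamma)
\end{equation}
is standard, and holds also when $\calE(\Gamma)=\infty$. To see it, fix a
mixture, and make its cost strictly smaller than $\Gamma$ by giving a small
weight to a letter of cost below $\Gamma$. Draw all code symbols independently,
using $Q_u$ in a fraction $\lambda_u$ of the positions, and truncate $d_B$ at a
large constant. If $R>0$ is small enough, Hoeffding's inequality shows that,
with high probability, all words obey the constraint and all normalized
distances are close to their mean. The union--Bhattacharyya bound then gives
(\ref{ach}).

We shall also need the cutoff rate
\begin{equation}
R_0(\Gamma)=\sup\Big\{-\ln\sum_{x,x'}q(x)q(x')z(x,x'):\
\sum_xq(x)c(x)\le\Gamma\Big\},
\end{equation}
taken to be zero if no $Q$ is feasible. It is at most the capacity at budget
$\Gamma$, and by Jensen's inequality it is at most $\calE(\Gamma)$.

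For finite alphabets, the reverse of (\ref{ach}) is proved in \cite{SGB67} by
ordering and repeatedly halving the code. Another proof, based on Ramsey's
theorem and a lemma of Koml\'os \cite{Komlos90}, can be found in \cite{BGD22}.
Input constraints and input--dependent states are treated, again for finite
input alphabets, in \cite{Merhav14}. Beyond finite alphabets, the zero--rate
converses known to us concern particular channels, such as the Gaussian channel
\cite{Shannon59}, the Poisson channel \cite{Wyner88} and the
exponential--server queue \cite{WA05}. At positive rates, Blahut
\cite{Blahut77} proposed a bound of Elias type for DMCs. The difficulty that
the Chernoff distance causes there is explained in \cite{Dalai15}, and an
account of its correction, along with a further bound, is given in \cite{SB22}.

\section{Preliminary Observations and Main Results}

Define the {\it overlap} of two sequences by
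$\beta(\bx,\bx')=\int\min\{p(\by|\bx),p(\by|\bx')\}d\by$. Under maximum
likelihood decoding,
\begin{equation}
\label{ML}
MP_e=\int\Big[\sum_mp(\by|\bx_m)-\max_mp(\by|\bx_m)\Big]d\by .
\end{equation}
Our first observation is that $MP_e$ is therefore at least the sum of the
overlaps of any collection of disjoint pairs of codewords, and at most the sum
over all pairs. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{crude}
\beta(\bx,\bx')\ge\tfrac12e^{-2d_B(\bx,\bx')}.
\end{equation}

The second observation is Plotkin's. A probability vector $\{q_m\}$ on the
codewords induces an input distribution at each position, and these $n$
distributions form an admissible mixture in (\ref{Eex}). Hence
\begin{equation}
\label{plotkin}
\sum_{m,m'}q_mq_{m'}d_B(\bx_m,\bx_{m'})\le n\calE(\Gamma)
\qquad\mbox{for every such }\{q_m\}.
\end{equation}

The third observation tells us when the factor two in the exponent of
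(\ref{crude}) can be removed. If $z(x,x')>0$, let
$\ell(y)=\ln[p(y|x)/p(y|x')]$ on the common support, and define the
{\it asymmetry}
\begin{equation}
a(x,x')=\frac{1}{z(x,x')}\int\sqrt{p(y|x)p(y|x')}\,\ell(y)dy .
\end{equation}
This is the derivative of $d_s$ at $s=\frac12$. It satisfies
$a(x',x)=-a(x,x')$, and we extend it additively to sequences. Since
$\sqrt{p(y|x)p(y|x')}\le[p(y|x)+p(y|x')]e^{-|\ell(y)|/2}$, every channel obeys
\begin{equation}
\label{moments}
\int\sqrt{p(y|x)p(y|x')}\,|\ell(y)|^kdy\le2(2k/e)^k,
\end{equation}
and the right--hand side is below $2$, $5$ and $22$ for $k=1,2,3$,
respectively.

Now let $\bx$ and $\bx'$ have length at most $n$, with
$d_B(x_t,x_t')\le\dm$ at every position. Draw $Y_t$ independently from the
densities $\sqrt{p(y|x_t)p(y|x'_t)}/z(x_t,x'_t)$, and let $\Lambda$ be the sum
of the log--likelihood ratios. Then
$\beta(\bx,\bx')=e^{-d_B(\bx,\bx')}\bE e^{-|\Lambda|/2}$. The mean of $\Lambda$
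is $a(\bx,\bx')$, and its variance is at most $5ne^{\dm}$ by (\ref{moments}).
Jensen's inequality gives
\begin{equation}
\label{pair}
-\ln\beta(\bx,\bx')\le d_B(\bx,\bx')+\tfrac12|a(\bx,\bx')|+\sqrt{2ne^{\dm}}.
\end{equation}
Thus we need a pair of codewords whose distance is not much above the Plotkin
average and whose asymmetry is small. Finding such pairs leads to the following
results.

\begin{theorem}
Consider a memoryless channel with arbitrary alphabets, and let
$\Gamma>\inf_xc(x)$. Suppose that either $c\equiv0$, or
\begin{equation}
\label{growth}
\lim_{\Gamma'\to\infty}\frac{R_0(\Gamma')}{\Gamma'}=0 .
\end{equation}
Then $E(0^+)=\calE(\Gamma)$, whether this value is finite or infinite.
\end{theorem}

To state the bound at positive rates, call $\phi:\calX\to[0,\infty)$ a
{\it majorant} if
$\sum_{x,x'}q(x)q(x')d_B(x,x')\le\sum_xq(x)\phi(x)$ for every $Q$. We regard
majorants as reproduction letters, with distortion $\phi(x)$, and put
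\begin{equation}
\bar D(R)=\sup_{Q:\ \bE c(X)\le\Gamma}\ \inf\{\bE\Phi(X):\ I(X;\Phi)\le R\},
\end{equation}
where $X\sim Q$ and $\Phi$ is a random majorant with finitely many values.

\begin{theorem}
Under the assumptions of Theorem 1, if $\calE(\Gamma)<\infty$, then
\[
E(R)\le\bar D(R')\le\calE(\Gamma)\qquad\mbox{for all }0\le R'<R.
\]
\end{theorem}

We call a channel {\it Euclidean} if $d_B(x,x')=\|\psi(x)-\psi(x')\|^2$ for
some map $\psi$ into a real Hilbert space. For finite distances, this is the
class studied by Jelinek \cite{Jelinek68}. The functions $2\|\psi(x)-\mu\|^2$
are then majorants, so $\bar D(R)$ is at most twice the largest mean--square
distortion--rate function of $\psi(X)$. For the Gaussian channel with power $S$
and noise variance $\sigma^2$, this recovers the classical bound
$Se^{-2R}/4\sigma^2$.

\begin{theorem}
Every memoryless channel with $\Gamma>\inf_xc(x)$ satisfies
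$E(0^+)\le2\calE(\Gamma)$. For each $\epsilon>0$ there is a channel with
countable alphabets and $R_0(\Gamma)=O(\Gamma)$ such that, for all $\Gamma>0$,
$0<\calE(\Gamma)<\infty$ and $E(0^+)\ge(2-\epsilon)\calE(\Gamma)$.
\end{theorem}

\begin{theorem}
Let $\calX$ be finite, let $c\equiv0$, and assume that
$\dm=\max_{x,x'}d_B(x,x')<\infty$. Write $\calE$ for $\calE(\Gamma)$. There is
a constant $C$, depending only on $|\calX|$ and $\dm$, such that for $M\ge3$,
\[
E_M\le\calE+C\,\frac{\ln\ln M}{\ln M}.
\]
If the channel is also Euclidean, then $E_M\le\calE+C/\ln M$. There is a
Euclidean DMC with five inputs for which $E_M\ge\calE+0.08/\ln M$ for all
$M\ge2$.
\end{theorem}

\noindent
{\it Example 1 -- noncoherent Rayleigh fading.} Let $Y=Hx+N$, where $H$ and $N$
are independent standard complex Gaussian variables, drawn afresh at each use
and unknown to both terminals, and let $c(x)=|x|^2$. This channel is not
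pairwise reversible. Its capacity is at most $\ln(1+\Gamma)$, so Theorem 1
applies, and it gives
\begin{equation}
\label{rayleigh}
E(0^+)=\max_{0<r\le1}\ r(1-r)\ln\Big[1+\frac{\Gamma^2}{4r(r+\Gamma)}\Big].
\end{equation}
Indeed, with $v=1+|x|^2$,
\[
d_B=\ln\frac{v+v'}{2\sqrt{vv'}}
=\frac12\int_0^\infty(e^{-uv}-e^{-uv'})^2\frac{du}{u}.
\]
The channel is thus Euclidean, the quadratic form in (\ref{Eex}) is concave,
and time--sharing is unnecessary. Maximize the form over laws of $V$ on a
compact interval $[1,v_{\max}]$, subject to $\bE V\le1+\Gamma$. By the
Kuhn--Tucker conditions, an optimal law is supported on the maximizers of
$g(v)=\bE d_B(v,V)-\lambda v$ for some $\lambda\ge0$. The function
$vg'(v)=\bE[v/(v+V)]-\frac12-\lambda v$ is strictly concave, so $g$ has at most
one maximizer other than $v=1$. Hence on--off signaling is optimal, and letting
$v_{\max}\to\infty$ gives (\ref{rayleigh}), with $r$ the duty cycle. The
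optimization of the expurgated bound for this channel goes back to Richters
\cite{Richters67}. Theorem 1 supplies the converse.

\section{Derivation of the Converse for Bounded Distances}

For a finite real matrix $A$, let $\gamma(A)$ be the standard factorization
norm: the least value of $\max_m\|u_m\|\cdot\max_m\|v_m\|$ over representations
$A_{mm'}=\langle u_m,v_{m'}\rangle$ in a real Hilbert space. It dominates every
entry, it equals one for the all--ones matrix, and it does not increase when
rows and columns are deleted or repeated. Taking tensor products shows that it
is submultiplicative under entrywise multiplication.

The next lemma is the main step. Its proof is in the spirit of Delsarte's
method \cite{Delsarte73}, and the test function $F$ is an extremal band--limited
function of Logan \cite{Logan83}.

\begin{lemma}
Let $K$ be symmetric and $A$ antisymmetric, both real $M\times M$ matrices with
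$\gamma(K),\gamma(A)\le1$. Assume that $\tau=\frac14\ln M\ge5$.

(a) If $\sum_{m,m'}q_mq_{m'}K_{mm'}\ge0$ for all nonnegative $\{q_m\}$, then
some $m\ne m'$ satisfy
\[
\tfrac12|A_{mm'}|-K_{mm'}\le\frac{\pi/2+\ln(4\tau^2)}{\tau}.
\]

(b) If $K$ is positive semidefinite, then some $m\ne m'$ satisfy
$\frac12|A_{mm'}|-K_{mm'}\le10/\tau$.
\end{lemma}

\begin{proof}
Write $A_{mm'}=\langle u_m,v_{m'}\rangle$ with vectors of norm at most one, and
put $G^A_{mm'}=\frac12[\langle u_m,u_{m'}\rangle+\langle v_m,v_{m'}\rangle]$.
Since $A$ is antisymmetric, $G^A\pm iA$ are the Gram matrices of the complex
vectors $(u_m\pm iv_m)/\sqrt2$. Define $G^K$ in the same way from a
factorization of $K$. Since $K$ is symmetric, $G^K+K$ is a Gram matrix as well.
Thus $G=G^A+G^K$ has diagonal entries at most $2$, and $G+\lambda K+i\theta A$
is positive semidefinite for $\lambda\in\{0,1\}$ and $|\theta|\le1$.

Let $w^\lambda_{mm'}=\exp\{\tau(G_{mm'}+\lambda K_{mm'})\}$. By Schur's product
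theorem, the matrix with entries $w^\lambda_{mm'}e^{i\theta\tau A_{mm'}}$ is
positive semidefinite. Consequently,
\begin{equation}
\label{Z}
Z_\lambda(\theta)=\sum_{m,m'}w^\lambda_{mm'}\cos(\theta\tau A_{mm'})\ge0,
\qquad|\theta|\le1 .
\end{equation}
Write $Z_\lambda=Z_\lambda(0)$, and note that
$Z_0\ge\sum_{m,m'}(1+\tau G_{mm'})\ge M^2$. Consider
\begin{equation}
F(y)=\int_0^1\sin(\pi\theta)\cos(\theta y)d\theta
=\frac{\pi(1+\cos y)}{\pi^2-y^2}.
\end{equation}
We have $F\le1$ everywhere, and $F(y)\le0$ for $|y|\ge\pi$. For
$0\le\theta\le1/\tau$, we have $Z_\lambda(\theta)\ge Z_\lambda/2$ and
$\sin(\pi\theta)\ge2\theta$. Together with (\ref{Z}), this yields
\begin{equation}
\label{slab}
\sum_{m,m'}w^\lambda_{mm'}F(\tau A_{mm'})
=\int_0^1\sin(\pi\theta)Z_\lambda(\theta)d\theta\ge\frac{Z_\lambda}{2\tau^2}.
\end{equation}

For part (a), let $\{\xi_m\}$ be a centered Gaussian vector with covariance
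$\tau G$, and put $q_m=\exp\{\xi_m-\tau G_{mm}/2\}>0$. Then
$w^0_{mm'}=\bE[q_mq_{m'}]$, so the hypothesis gives
$\sum w^0_{mm'}K_{mm'}\ge0$. It follows that
\[
Z_1\ge\sum_{m,m'}w^0_{mm'}(1+\tau K_{mm'})\ge Z_0 .
\]
Suppose that every pair $m\ne m'$ with $|A_{mm'}|<\pi/\tau$ had
$e^{\tau K_{mm'}}\le1/(4\tau^2)$. Applying (\ref{slab}) with $\lambda=1$, and
bounding the diagonal terms separately, we would get
\[
\frac{Z_1}{2\tau^2}\le\frac{Z_0}{4\tau^2}+Me^{3\tau}
\le Z_1\Big(\frac1{4\tau^2}+e^{-\tau}\Big).
\]
This is false for $\tau\ge5$, which proves (a).

For part (b), put
\[
g(y)=\int_{-1/2}^{1/2}\cos(\pi\theta)e^{i\theta y}d\theta
=\frac{2\pi\cos(y/2)}{\pi^2-y^2},
\qquad\mbox{so that}\qquad(\pi^2-y^2)g^2(y)=2\pi F(y).
\]
The function $g^2$ is a nonnegative mixture of $e^{i\theta y}$ with
$|\theta|\le1$. Schur's theorem therefore gives
$\sum w^0_{mm'}g^2(\tau A_{mm'})K_{mm'}\ge0$, and by (\ref{slab}),
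\[
\sum_{m,m'}w^0_{mm'}g^2(\tau A_{mm'})
\big[\pi^2-\tau^2A^2_{mm'}+\tau K_{mm'}\big]\ge\frac{\pi M^2}{\tau^2}.
\]
The diagonal contributes at most $Me^{2\tau}(\pi^2+\tau)$, which is less than
the right--hand side. Hence the bracket is positive for some $m\ne m'$, and for
that pair,
\[
\tfrac12|A_{mm'}|-K_{mm'}<\tfrac12|A_{mm'}|-\tau A^2_{mm'}+\frac{\pi^2}{\tau}
\le\frac{1/16+\pi^2}{\tau}<\frac{10}{\tau}.\qedhere
\]
\end{proof}

To use Lemma 1 on an arbitrary alphabet, we need factorization bounds that do
not depend on the number of letters.

\begin{lemma}
For every $\dm<\infty$ and $\eta>0$ there is a number $B(\dm,\eta)$ with the
following property. For any channel and any finite set of letters on which
$d_B\le\dm$, there are a symmetric matrix $\tilde d$ and an antisymmetric
matrix $\tilde a$, entrywise within $\eta$ of $d_B$ and $a$, such that
$\gamma(\tilde d),\gamma(\tilde a)\le B(\dm,\eta)$.
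\end{lemma}

\begin{proof}
The matrix $z$ is the Gram matrix of the unit vectors $\sqrt{p(\cdot|x)}$.
Hence, for a polynomial $f$ applied entrywise, $\gamma(f(z))$ is at most the
sum of the absolute values of its coefficients. Choose polynomials with
$|f_1(u)+\ln u|\le\eta$ and $|f_2(u)-1/u|\le\eta/4$ on $[e^{-\dm},1]$, and put
$\tilde d=f_1(z)$. For $\omega>0$, define
\[
s_\omega(x,x')=\frac1\omega\int\sqrt{p(y|x)p(y|x')}\,\sin(\omega\ell(y))dy .
\]
This matrix is antisymmetric. The identity
$\sin(u-u')=\sin u\cos u'-\cos u\sin u'$, with $u=\omega\ln p(y|x)$ and
$u'=\omega\ln p(y|x')$, shows that $\gamma(s_\omega)\le1/\omega$. By
(\ref{moments}) and $|\sin u-u|\le|u|^3/6$, we have $|s_\omega|\le2$ and
$|s_\omega-za|\le4\omega^2$. Therefore the entrywise product
$\tilde a=s_\omega f_2(z)$ satisfies
$|\tilde a-a|\le\eta/2+4\omega^2e^{\dm}$. It remains to take
$\omega^2=\eta e^{-\dm}/8$.
\end{proof}

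\begin{lemma}
For every $\dm<\infty$ and $\epsilon>0$ there is an integer
$M_0=M_0(\dm,\epsilon)$ with the following property, for any channel. Let
$\bx_1,\ldots,\bx_{M_0}$ have a common length at most $n$, and let all their
letters be at mutual distance at most $\dm$. If
$\sum q_mq_{m'}d_B(\bx_m,\bx_{m'})\le n\Delta$ for every probability vector
$\{q_m\}$, then some $m\ne m'$ satisfy
\[
-\ln\beta(\bx_m,\bx_{m'})\le n(\Delta+\epsilon)+\sqrt{2ne^{\dm}}.
\]
\end{lemma}

\begin{proof}
We may assume that $0\le\Delta\le\dm$. Use Lemma 2 with $\eta=\epsilon/3$,
extend $\tilde d$ and $\tilde a$ additively, and put $B=\dm+\eta+B(\dm,\eta)$.
The matrices
\begin{equation}
\label{KA}
K_{mm'}=\frac1B\Big[\Delta+\eta-\frac{\tilde d(\bx_m,\bx_{m'})}{n}\Big],\qquad
A_{mm'}=\frac{\tilde a(\bx_m,\bx_{m'})}{nB}
\end{equation}
have factorization norm at most one, by the triangle inequality, and $K$
satisfies the hypothesis of Lemma 1(a). For the pair supplied by that lemma,
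\[
\frac1n\Big[d_B(\bx_m,\bx_{m'})+\tfrac12|a(\bx_m,\bx_{m'})|\Big]
\le\Delta+\frac{5\eta}{2}+B\,\frac{\pi/2+\ln(4\tau^2)}{\tau}.
\]
This is at most $\Delta+\epsilon$ once $\tau=\frac14\ln M_0$ is large enough.
Now apply (\ref{pair}).
\end{proof}

\begin{proof}[Proof of Theorem 4]
On a finite alphabet no approximation is needed, since every matrix $f$ indexed
by $\calX$ has $\gamma(f)\le\sqrt{|\calX|}\max|f|$, and $|a|\le2e^{\dm}$. Use
(\ref{KA}) with $\eta=0$, $\tilde d=d_B$, $\tilde a=a$, $\Delta=\calE$ and
$B=\dm+\sqrt{|\calX|}(\dm+2e^{\dm})$. For $M\ge e^{20}$, the first bound
follows from (\ref{plotkin}), Lemma 1(a), (\ref{pair}) and $P_e\ge\beta/M$.
Smaller $M$ are covered by enlarging $C$, because $E_M\le2\dm$ by
(\ref{crude}).

In the Euclidean case, $\calE$ is twice the largest variance of $\psi(X)$.
Translate $\psi$ so that its mean under a maximizing $Q$ is zero. Moving a
little mass to a letter $x$ cannot increase the variance, and so
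$2\|\psi(x)\|^2\le\calE$ for all $x$. Hence
$d_B(x,x')\le\calE-2\langle\psi(x),\psi(x')\rangle$. We may now apply Lemma
1(b) to
$K_{mm'}=\frac{2}{nB}\sum_t\langle\psi(x_{m,t}),\psi(x_{m',t})\rangle$ and the
same $A$, which gives the second bound. The last assertion is proved in the
next example.
\end{proof}

\noindent
{\it Example 2 -- a channel with five inputs.} Let $\calX=\mathbb{Z}_5$ and
$\zeta=e^{2\pi i/5}$, and put
\[
d(x,x')=2|\zeta^x-\zeta^{x'}|^2,\qquad
\sigma(x,x')=\mbox{Im}\,\zeta^{2(x'-x)}.
\]
The outputs are the subsets of $\calX$ of size one or two. For $x'\ne x$, let
\[
p(\{x,x'\}|x)=e^{-d(x,x')+\sigma(x,x')}.
\]
These four numbers are each below $1/4$, and the remaining probability goes to
$\{x\}$. Two distinct inputs share exactly one output, so $d_B=d$. The channel
is Euclidean, and $\calE=\max_Q4(1-|\bE\zeta^X|^2)=4$. Bounding the overlap by
the probability, given $\bx'$, of the common support, we get
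\begin{equation}
\label{five}
-\ln\beta(\bx,\bx')\ge\sum_t[d(x_t,x'_t)+\sigma(x_t,x'_t)].
\end{equation}
This is the Chernoff bound with $s\uparrow1$.

Draw the columns $(X_1,\ldots,X_M)$ of a code independently, as follows. First
draw $U>0$ with density $(e^{-u}-e^{-Mu})/(u\ln M)$. Given $U$, draw the
entries independently, with
\[
\Pr\{X_m=x|U\}=\tfrac15[1+\cos(4\pi x/5-mU)].
\]
Then $\bE[\zeta^{X_m}|U]=0$ and $\bE[\zeta^{2X_m}|U]=\frac12e^{imU}$. For
$k=m'-m\in\{1,\ldots,M-1\}$, it follows that $\bE d(X_m,X_{m'})=4$ and
\[
\bE\sigma(X_m,X_{m'})=\frac{\bE\sin(kU)}{4}
=\frac{\arctan k-\arctan(k/M)}{4\ln M}
=\frac{1}{4\ln M}\arctan\frac{M-1}{k+M/k}.
\]
Since $k+M/k\le M+1$, the last arctangent is at least $\arctan\frac13>0.32$.
The law of large numbers, (\ref{five}) and (\ref{ML}) now give
$E_M\ge4+0.08/\ln M$. The logarithm has the same origin as in the norm of the
triangular projection of matrices \cite{KP70}.

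On this channel, the largest number of codewords with exponent at least
$\calE+\epsilon$ is thus $\exp\{\Theta(1/\epsilon)\}$ as $\epsilon\to0$. By
(\ref{plotkin}), at most $O(1/\epsilon)$ words can have normalized
Bhattacharyya distances that large.

\section{Beyond Bounded Distances: Input Constraints}

\begin{proof}[Proof of Theorem 1]
In view of (\ref{ach}), we may assume that $\calE(\Gamma)<\infty$. If
$c\equiv0$, then $R_0$ is a finite constant, so (\ref{growth}) holds in both
cases.

We first note that $d_B$ is bounded on each set $\{x:c(x)\le k\}$. Indeed, fix
$x_0$ with $c(x_0)<\Gamma$, and $\lambda\in(0,1)$ with
$\lambda k+(1-\lambda)c(x_0)\le\Gamma$. Time--sharing between $x_0$ and the
uniform distribution on two letters $x,x'$ of this set gives
$\lambda d_B(x,x')/2\le\calE(\Gamma)$.

Fix $R>0$ and $0<\epsilon<R/4$. The idea is that the expensive letters of a
code leave the receiver with a long list of candidates, to which Lemma 3
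applies on the other positions. This splitting follows the straight--line
argument of \cite{SGB67}.

\medskip\noindent{\it Step 1: a common reference vector.}
Put $\kappa=\epsilon/(2\Gamma)$ and
\[
C_\kappa=\sum_{j\ge1}e^{R_0(j)/2-\kappa(j-1)},
\]
so that $1\le C_\kappa<\infty$ by (\ref{growth}). We claim that for every
finite set of letters there is a unit vector $f\in L^2(dy)$ with
\begin{equation}
\label{center}
\big\langle\sqrt{p(\cdot|x)},f\big\rangle\ge e^{-\kappa c(x)}/C_\kappa
\qquad\mbox{for all $x$ in the set.}
\end{equation}
Let $f_0=\sum_xq(x)e^{\kappa c(x)}\sqrt{p(\cdot|x)}$ have the least norm among
all such convex combinations. Let $r_j$ be the mass that $Q$ gives to
$\{j-1\le c(x)<j\}$. All the functions involved are nonnegative, so keeping
only these letters gives $\|f_0\|\ge r_je^{\kappa(j-1)-R_0(j)/2}$. As
$\sum_jr_j=1$, we obtain $\|f_0\|\ge1/C_\kappa$. By minimality,
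$\langle e^{\kappa c(x)}\sqrt{p(\cdot|x)},f_0\rangle\ge\|f_0\|^2$ for each $x$,
and $f=f_0/\|f_0\|$ satisfies (\ref{center}).

\medskip\noindent{\it Step 2: the expensive positions.}
Choose $\delta\in(0,\frac12)$ with $h(\delta)\le\epsilon$ and
$2\delta\ln C_\kappa\le\epsilon$, where $h$ is the binary entropy function.
Call $x$ {\it expensive} if $c(x)>\Gamma/\delta$, and {\it cheap} otherwise.
Let $\dm$ bound $d_B$ on the cheap letters. None of these constants depends on
the code or on $n$.

Take a code with $M=\lceil e^{nR}\rceil$ words. Each word has at most
$\delta n$ expensive letters. Hence there is a subcode of
$N\ge Me^{-n\epsilon}$ words whose expensive letters occupy the same set
$\calS$ of positions. Let $\by_\calS$ be the output on $\calS$, and let
$b_1\ge\cdots\ge b_N$ be its likelihoods under these words, in decreasing
order. By (\ref{center}) and the Cauchy--Schwarz inequality against the tensor
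power of $f$,
\[
\int\Big(\frac1N\sum_{r=1}^N\sqrt{b_r}\Big)^2d\by_\calS
\ge e^{-2\kappa n\Gamma}C_\kappa^{-2\delta n}\ge e^{-2n\epsilon}.
\]
Let $L\ge2$ be an integer, and split the sum into $r<L$ and $r\ge L$. Using the
Cauchy--Schwarz inequality on each part, the integrand is at most
$2LN^{-2}\sum_rb_r+2N^{-1}\sum_{r\ge L}b_r$. Thus
\begin{equation}
\label{tail}
\int\sum_{r\ge L}b_r\,d\by_\calS\ge\frac N2e^{-2n\epsilon}-L .
\end{equation}

\medskip\noindent{\it Step 3: the cheap positions.}
Suppose that among any $L$ words of the subcode there are two whose overlap on
the positions outside $\calS$ is at least $\beta_0$. For fixed $\by_\calS$,
choose such pairs successively, taking the $k$th pair from the $L$ unused words
among the $L+2k-2$ most likely ones. Both members of this pair have likelihood
at least $b_{L+2k-2}$ on $\calS$. The pairs are disjoint, so the integral in
(\ref{ML}) over the remaining outputs is at least
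\[
\beta_0\sum_kb_{L+2k-2}\ge\frac{\beta_0}{2}\sum_{r\ge L}b_r .
\]
Combining this with (\ref{tail}), we find that for large $n$,
\begin{equation}
\label{peel}
P_e\ge\frac{\beta_0}{8}\,e^{-3n\epsilon}\qquad
\mbox{provided that }L\le e^{n(R-4\epsilon)}.
\end{equation}

Inequality (\ref{plotkin}) remains true when the positions in $\calS$ are
deleted. By Lemma 3, we may therefore take $L=M_0(\dm,\epsilon)$ and
$-\ln\beta_0=n[\calE(\Gamma)+\epsilon]+O(\sqrt n)$. Hence
$E(R)\le\calE(\Gamma)+4\epsilon$, and we let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
The function $\calE(\cdot)$ is concave, nondecreasing and finite at $\Gamma$,
so it has a supporting line there, of some slope $\lambda\ge0$. Then
$\calE(\Gamma)+\lambda[c(x)-\Gamma]$ is a majorant, and so
$\Delta=\bar D(R')\le\calE(\Gamma)$.

Fix $0<\epsilon<(R-R')/6$, construct the subcode as above, and take any
$L=\lceil e^{n(R'+\epsilon)}\rceil$ of its words. We will find $M_0$ of them
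which satisfy the hypothesis of Lemma 3 outside $\calS$, with $\Delta+\epsilon$
in place of $\Delta$. Then (\ref{peel}) gives $E(R)\le\Delta+5\epsilon$, which
proves the theorem.

For a majorant $\phi$, put $\hat\phi=\min\{\phi,2\dm\}$. This is still a
majorant on the cheap letters: if $Q$ gives mass $r$ to the letters where
$\phi>2\dm$, the pairs involving them contribute at most $2r\dm$, and the other
pairs are handled by $\phi$.

For $\rho>0$ and a finitely supported law $\nu$ on majorants, consider the test
channel $\nu(\phi|x)\propto\nu(\phi)e^{-\hat\phi(x)/\rho}$. For each $x$ it
minimizes the expected distortion $\hat\phi(x)$ plus $\rho$ times the
divergence from $\nu$. The minimum is
$-\rho\ln\sum_\phi\nu(\phi)e^{-\hat\phi(x)/\rho}$, which is convex in $\nu$.
Let $n\Delta_m$ and $nI_m$ be the sums of these distortions and divergences
over the letters of $\bx_m$ outside $\calS$.

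Choose $\eta>0$ with $\eta(3+R')\le\epsilon$. Any probability vector $\{q_m\}$
on the words induces an average letter distribution of cost at most $\Gamma$.
By the definition of $\bar D$, there is then a $\nu$ with
$\sum_mq_m(\Delta_m+\rho I_m)\le\Delta+\eta+\rho R'$. The minimax theorem gives
a single $\nu=\nu_\rho$ such that
\begin{equation}
\label{lagr}
\Delta_m+\rho(I_m-R')\le\Delta+2\eta\qquad\mbox{for all }m.
\end{equation}

Use this for $\rho=j\eta$, $1\le j\le J$, where
$J=\lceil(\Delta+2\eta)/\eta^2\rceil$. For a given $m$, let $j$ be the first
index at which $I_m\le R'+\eta$. It exists, by (\ref{lagr}) with $j=J$. If
$j=1$, then $\Delta_m\le\Delta+\eta(2+R')$. If $j>1$, mix the test channels and
reference laws of indices $j-1$ and $j$, letter by letter, in the proportion
that makes the average of the two values of $I_m$ equal to $R'+\eta$. Lowering
the multiplier in the $j$th inequality (\ref{lagr}) to $(j-1)\eta$ costs at
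most $\eta R'$. Averaging the two inequalities therefore bounds the distortion
by $\Delta+\eta(2+R')$ again, and by convexity the divergence is at most
$R'+\eta$. Round the proportion toward index $j$, to a multiple of $1/n$. This
changes the distortion by at most $2\dm/n$.

The single--letter distortions and log--likelihood ratios are bounded in
absolute value by $2\dm$ and $2\dm/\eta$. Chebyshev's inequality and a change
of measure now show the following, for large $n$. For each $m$, one of at most
$J(n+1)$ product reference laws assigns probability at least
$\frac12e^{-n(R'+2\eta)}$ to the sequences $\{\phi_t\}$ with
\[
\sum_{t\notin\calS}\hat\phi_t(x_{m,t})\le n(\Delta+\epsilon).
\]
By averaging, a single sequence serves at least
$Le^{-n(R'+2\eta)}/[2J(n+1)]$ words, and this number exceeds $M_0$ for large
$n$. For these words, the majorant property at each position gives the
hypothesis of Lemma 3.
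\end{proof}

\begin{proof}[Proof of Theorem 3]
By (\ref{plotkin}), any $L$ codewords include two at distance at most
$n\calE(\Gamma)L/(L-1)$. A code with $M$ words thus contains at least $(M-L)/2$
disjoint pairs of this kind. By (\ref{ML}) and (\ref{crude}),
$E(R)\le2\calE(\Gamma)L/(L-1)$ for every $R>0$, and we let $L\to\infty$. The
second assertion is proved in the next example.
\end{proof}

\noindent
{\it Example 3 -- a one--sided channel on the integers.} Let
$\calX=\calY=\{1,2,\ldots\}$ and $c(x)=\ln x$. For a parameter $\alpha>2$, put
$p(y|x)=(xy)^{-\alpha}$ for $y>x$, and assign the remaining probability to
$y=x$. Then
\begin{equation}
\label{jump}
\Pr\{Y\ne x|X=x\}\le\frac{x^{1-2\alpha}}{\alpha-1}.
\end{equation}
For $x<x'$ we have $p(x'|x')\ge\frac12$, and the output $y=x'$ alone gives
\[
d_B(x,x')\le\frac\alpha2\ln(xx')+\frac{\ln2}{2}
\le\frac{\alpha+1}{2}[c(x)+c(x')].
\]
Hence $R_0(\Gamma)\le\calE(\Gamma)\le(\alpha+1)\Gamma$, and clearly
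$\calE(\Gamma)>0$.

Now use the codewords $(x,1,\ldots,1)$ with
$\frac12e^{n\Gamma}\le x\le e^{n\Gamma}$, and decode by reading the first
output. By (\ref{jump}), $E(R)\ge(2\alpha-1)\Gamma$ for all $0<R<\Gamma$.
Therefore
\[
\frac{E(0^+)}{\calE(\Gamma)}\ge\frac{2\alpha-1}{\alpha+1},
\]
which exceeds one and tends to two as $\alpha\to\infty$. The Chernoff distance
accounts for the gain, since
$\lim_{s\downarrow0}d_s(x,x')\ge(2\alpha-1)\ln x$ for $x<x'$. Rescaling the
cost also shows that (\ref{growth}) cannot be weakened to
$R_0(\Gamma')\le\kappa\Gamma'$, however small $\kappa>0$ is.

\section{A Statistical--Mechanical Interpretation}

The remarks in this section are interpretive, and no proof depends on them.

In \cite{Merhav13}, the codewords are the microstates of a random energy model,
whose partition function governs the lower bound. The sum $Z_\lambda(\theta)$
in (\ref{Z}) plays a similar part for the upper bound. It is the partition
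function of two replicas of the code, with an attractive coupling of strength
$\tau$ and an imaginary field $\theta\tau$ acting on their asymmetry. As long
as the field does not exceed the coupling, the partition function stays
nonnegative, and this forces some weight onto asymmetries of order $1/\tau$.
The coupling can be raised to the order of the entropy $\ln M$ before the two
replicas collapse onto the same codeword. This explains the scale $1/\ln M$ in
Theorem 4.

Condition (\ref{growth}) has a different meaning. If cost is viewed as energy,
it rules out a useful condensation of the energy on a vanishing fraction of the
positions, because such a condensate carries too little entropy to support a
positive rate. In Example 3, the number of states of one position grows
exponentially with its energy. A single position can then carry all of the
energy together with an extensive entropy, and the Chernoff parameter retains
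its advantage.

Two questions are left open. We do not know whether the factor $\ln\ln M$ in
Theorem 4 is needed for channels that are not Euclidean. Also, when the cutoff
rate grows linearly, our results locate $E(0^+)$ only between $\calE(\Gamma)$
and $2\calE(\Gamma)$.

\begin{thebibliography}{99}

\bibitem{Berlekamp64} E.~R.~Berlekamp, {\it Block Coding with Noiseless
Feedback}, Ph.D.\ thesis, MIT, 1964.

\bibitem{Blahut77} R.~E.~Blahut, ``Composition bounds for channel block
codes,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~23, 1977.

\bibitem{BGD22} M.~Bondaschi, A.~Guill\'en i F\`abregas and M.~Dalai,
``Mismatched decoding reliability function at zero rate,'' {\it IEEE Trans.\
Inform.\ Theory}, vol.~68, 2022.

\bibitem{CKM77} I.~Csisz\'ar, J.~K\"orner and K.~Marton, ``A new look at the
error exponent of discrete memoryless channels,'' {\it IEEE Int.\ Symp.\
Inform.\ Theory}, 1977.

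\bibitem{Dalai15} M.~Dalai, ``Elias bound for general distances and stable sets
in edge--weighted graphs,'' arXiv:1406.1308.

\bibitem{Delsarte73} P.~Delsarte, ``An algebraic approach to the association
schemes of coding theory,'' {\it Philips Res.\ Rep.\ Suppl.}, no.~10, 1973.

\bibitem{Gallager65} R.~G.~Gallager, ``A simple derivation of the coding
theorem and some applications,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~11,
1965.

\bibitem{Jelinek68} F.~Jelinek, ``Evaluation of expurgated bound exponents,''
{\it IEEE Trans.\ Inform.\ Theory}, vol.~14, 1968.

\bibitem{Komlos90} J.~Koml\'os, ``A strange pigeon--hole principle,''
{\it Order}, vol.~7, 1990.

\bibitem{KP70} S.~Kwapie\'n and A.~Pe{\l}czy\'nski, ``The main triangle
projection in matrix spaces and its applications,'' {\it Studia Math.},
vol.~34, 1970.

\bibitem{Logan83} B.~F.~Logan, ``Extremal problems for positive--definite
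bandlimited functions.\ II.\ Eventually negative functions,'' {\it SIAM J.\
Math.\ Anal.}, vol.~14, 1983.

\bibitem{Merhav13} N.~Merhav, ``Another look at expurgated bounds and their
statistical--mechanical interpretation,'' arXiv:1301.4117.

\bibitem{Merhav14} N.~Merhav, ``On zero--rate error exponents of finite--state
channels with input--dependent states,'' arXiv:1406.7092.

\bibitem{Omura74} J.~K.~Omura, ``Expurgated bounds, Bhattacharyya distance, and
rate distortion functions,'' {\it Information and Control}, vol.~24, 1974.

\bibitem{Richters67} J.~S.~Richters, {\it Communication over Fading Dispersive
Channels}, Tech.\ Rep.\ 464, MIT Research Laboratory of Electronics, 1967.

\bibitem{SPMMG14} J.~Scarlett, L.~Peng, N.~Merhav, A.~Martinez and
A.~Guill\'en i F\`abregas, ``Expurgated random--coding ensembles: exponents,
refinements and connections,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~60,
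2014; arXiv:1307.6679.

\bibitem{Shannon59} C.~E.~Shannon, ``Probability of error for optimal codes in
a Gaussian channel,'' {\it Bell Syst.\ Tech.\ J.}, vol.~38, 1959.

\bibitem{SGB67} C.~E.~Shannon, R.~G.~Gallager and E.~R.~Berlekamp, ``Lower
bounds to error probability for coding on discrete memoryless channels,''
Parts I and II, {\it Information and Control}, vol.~10, 1967.

\bibitem{SB22} A.~Somekh--Baruch, ``An upper bound on the reliability function
of the DMC,'' arXiv:2209.00968.

\bibitem{WA05} A.~B.~Wagner and V.~Anantharam, ``Zero--rate reliability of the
exponential--server timing channel,'' {\it IEEE Trans.\ Inform.\ Theory},
vol.~51, 2005.

\bibitem{Wyner88} A.~D.~Wyner, ``Capacity and error exponent for the direct
detection photon channel,'' Parts I and II, {\it IEEE Trans.\ Inform.\ Theory},
vol.~34, 1988.

\end{thebibliography}
\end{document}
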